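# A Self-concordant Barrier with a Sublinear Bound for the Large-update Newton Method

Claude

*Autonomous unpublished manuscript*

*The classical large-update barrier method divides the barrier parameter by a constant and then recenters by Newton's method with a line search. For a problem with $n$ inequalities, the standard analysis allows $O(n)$ Newton steps per update. We construct an explicit self-concordant barrier, with the usual central path, for which the same method needs only $O(n^{3/4}\log^{5/2}n)$ steps per update. The result holds for strictly feasible linear and semidefinite problems in primal-dual or self-dual form, started near the central path, with exact, backtracking or damped steps. It rests on a lower bound for the Newton decrement that grows like the fourth root of the excess of the barrier function over its minimum, up to an excess of order $n$. No convex, logarithmically homogeneous primal-dual barrier that is invariant under scalings and permutations admits a larger exponent in this bound. The last statement limits the method of proof and is not a lower bound on the number of iterations.*

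**Keywords:** *Linear optimization, Semidefinite optimization, Barrier method, Large update, Self-concordance, Kernel function, Newton decrement.*

**AMS Subject Classification:** 90C05, 90C22, 90C51.

## 1. Introduction

The barrier method of Fiacco and McCormick [8] is the oldest form of an interior-point method (IPM), and it is the form taught in textbooks such as [4]. One minimizes the objective plus $\mu$ times a barrier by Newton's method, reduces $\mu$ by a fixed factor, and repeats. For linear optimization (LO) with $n$ inequalities and the logarithmic barrier, Gonzaga [9] and den Hertog et al. [6] proved the iteration bound

$$O\left(n\log\frac n\varepsilon\right). \tag{1}$$

This exceeds the bound for small-update methods by a factor $\sqrt n$. For the related algorithm of Karmarkar, Powell [18] showed that a linear number of iterations can really occur.

The theory of Nesterov and Nemirovskii [16] replaces $n$ in (1) by the parameter of an arbitrary self-concordant barrier. This helps when the dimension of the feasible region is much smaller than $n$, as with the barrier of Lee and Sidford [12]. It cannot help in general, because the parameter of any barrier for a polytope is at least its dimension.

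Better bounds for long steps have been obtained by changing the algorithm:

- Ye [19] and Ai and Zhang [1] reached the order $\sqrt n$ by potential reduction and by a modified wide-neighborhood direction, respectively.
- Peng et al. [17] and Bai et al. [2] reached $O(\sqrt n\log n)$ steps per update with kernel functions. Their direction solves the usual primal-dual system with a new right-hand side, and is not the Newton direction of the barrier function.
- Dvurechensky and Nesterov [7] improve on the damped Newton method for self-concordant minimization by following a path.
- Jiang et al. [11] recently obtained a very fast large-update method by replacing Newton recentering with a fixed-point computation.

Bai et al. [3] observed that kernel-based barrier functions are convex on the feasible region of the self-dual LO problem, so that Newton's method itself can be applied to them. They computed local self-concordance parameters and asked whether these functions lead to efficient algorithms. Along the central path their complexity numbers improve on the logarithmic barrier by at most a factor 2.

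Here we show that for large updates the gain can be a power of $n$. For LO our barrier is

$$\Phi(x,s)=-\sum_{i=1}^n\log(x_is_i)+\frac np\log\left(\frac1n\sum_{i=1}^n(x_is_i)^{-p}\right),\qquad p=\lceil\log_2 2n\rceil ,$$

where $x$ and $s$ are the complementary variables. It depends neither on the data nor on $\mu$, it is self-concordant, and it has the same central path as the logarithmic barrier. Our main result is Theorem 6.3. From a strictly feasible point near the central path, the unchanged barrier method with $\Phi$ reaches duality gap $\varepsilon$ in

$$O\left(n^{3/4}\log^{5/2}n\,\log\frac n\varepsilon\right) \tag{2}$$

Newton steps, for any fixed update factor and initial parameter $\mu_0=1$. The same holds for semidefinite optimization (SDO) with matrices of order $n$. It also holds for a kernel function of the type studied in [3], which answers their question positively.

To our knowledge, (2) is the first bound for this method that is sublinear in $n$ for all LO problems. It does not reach the order $\sqrt n$ of the other algorithms just mentioned.

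Several ingredients are borrowed:

- The convexity of functions of the products $x_is_i$ is the starting point of [3]. Nesterov [15] uses the convexity of the constraint $x_is_i\ge v_i^2$.
- Powers of order $\log n$, and the estimate of a proximity function by its squared gradient, come from [2, 17].
- Soft maxima of centrality errors serve as potentials in [5, 12].
- The joint convexity of $\operatorname{tr}(XS)^{-p}$ is contained in work of Hiai [10]. We prove the quantitative form that we need.

What is new is the barrier and the growth estimate for its Newton decrement.

The paper is organized as follows. Section 2 recalls the analysis of a Newton step, and Section 3 describes the problem class. Section 4 introduces the barrier, and Section 5 proves that it is self-concordant. Section 6 contains the estimate for the decrement and the iteration bound. Section 7 examines the exponent $3/4$, and Section 8 concludes.

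**Notations:**

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. We put $\langle X,S\rangle=\operatorname{tr}XS$. The all-one vector is $e$, and the first unit vector is $e_1$. Products and roots of vectors are taken coordinatewise. The smallest and largest entries of $v$ are $v_{\min}$ and $v_{\max}$. Throughout, $n\ge2$, and hence $p\ge2$.

## 2. Short Introduction to the Newton Step

Let $f$ be a three times differentiable convex function on a relatively open convex set. Assume that its Hessian is positive definite and that it tends to infinity at the boundary. We call $f$ *$\kappa$-self-concordant* if

$$|\nabla^3f[h,h,h]|\le2\kappa\,(\nabla^2f[h,h])^{3/2}$$

at all points and for all directions $h$. If also $(\nabla f[h])^2\le\nu\nabla^2f[h,h]$, then $f$ is a *$(\kappa,\nu)$-self-concordant barrier*. The *Newton decrement* is

$$\lambda=\max_{h\ne0}\frac{\nabla f[h]}{\sqrt{\nabla^2f[h,h]}}. \tag{3}$$

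A rule for choosing the step length along the Newton direction is *admissible with constant $c>0$* if every step decreases $f$ by at least

$$\frac{c\,\lambda^2}{1+\kappa\lambda}. \tag{4}$$

**Lemma 2.1.** *Let $f$ be $\kappa$-self-concordant, with compact level sets. The damped step $1/(1+\kappa\lambda)$ and the exact line search are admissible with $c=1/2$. Backtracking from the unit step, with Armijo parameter $\alpha\in(0,1/2)$ and reduction factor $\beta\in(0,1)$, is admissible with $c=\alpha\beta$.*

This follows by applying [14, Theorem 4.1.12] and [4, Section 9.6.4] to $\kappa^2f$, and using $t-\log(1+t)\ge t^2/(2+2t)$.

A large update raises the barrier function by an amount of order $n$ above its minimum. The usual analysis knows only that $\lambda$ is at least a constant until the minimizer is near, and (1) results. We shall make $\lambda$ large whenever the function is far from its minimum.

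## 3. Self-dual Problems

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal pattern. Diagonal matrices give the case of LO. Let $\mathcal L\subset\mathbb S\times\mathbb S$ be a subspace such that

$$\dim\mathcal L=\dim\mathbb S,\qquad\langle\Delta X,\Delta S\rangle=0\quad\text{for all }(\Delta X,\Delta S)\in\mathcal L. \tag{5}$$

For a translate $\mathcal A$ of $\mathcal L$, we consider

$$\min\{\langle X,S\rangle:\ (X,S)\in\mathcal A,\ X\succeq0,\ S\succeq0\}. \tag{SP}$$

By (5), the objective is affine on $\mathcal A$.

A primal-dual pair of LO or SDO problems in standard form is of this type, with the duality gap as objective. So is the self-dual problem used in [3],

$$\min\{q^Tx:\ s=Mx+q\ge0,\ x\ge0\},\qquad M^T=-M. \tag{6}$$

We assume that (SP) has a strictly feasible point $(X^0,S^0)$. It is well known that for each $\mu>0$ there is then a unique strictly feasible pair with $XS=\mu I$, called the *$\mu$-center*. In the self-dual embedding of an LO problem, $x=s=e$ is the center for $\mu=1$; see [3, Section 3].

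For feasible pairs, (5) gives

$$\langle X,S^0\rangle+\langle X^0,S\rangle=\langle X,S\rangle+\langle X^0,S^0\rangle .$$

Hence feasible sets on which the objective is bounded are themselves bounded.

## 4. A Barrier Based on the Smallest Products

For positive definite $X,S\in\mathbb S$ and $p=\lceil\log_22n\rceil$, define

$$\Phi(X,S)=-\log\det X-\log\det S+\frac np\log\left(\frac1n\operatorname{tr}(XS)^{-p}\right). \tag{7}$$

The last term differs by at most $n\log 2$ from $-n$ times the logarithm of the smallest eigenvalue of $XS$. Thus half of the total weight of the barrier is placed on the smallest complementarity products.

Let $v_1^2,\dots,v_n^2$ be the eigenvalues of $XS/\mu$, with $v>0$. The function to be minimized for a given $\mu$ is

$$\Psi_\mu(X,S)=\frac2\mu\langle X,S\rangle+\Phi(X,S)+2n\log\mu-2n.$$

In terms of $v$, it equals

$$\Psi(v)=2\sum_i(v_i^2-1)-2\sum_i\log v_i+\frac np\log\left(\frac1n\sum_iv_i^{-2p}\right).$$

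We introduce the vectors $w$ and $g$ by

$$w_i=\frac{n\,v_i^{-2p}}{\sum_jv_j^{-2p}},\qquad g_i=2v_i-\frac{1+w_i}{v_i}. \tag{8}$$

Then $\sum_iw_i=n$ and $\nabla\Psi(v)=2g$. The largest $w_i$ belongs to the smallest $v_i$.

**Lemma 4.1.** *For all $v>0$,*

$$2\sum_i(v_i^2-1-\log v_i^2)\le\Psi(v)\le\tfrac12\|g\|^2 .$$

**Proof.** The first inequality is the arithmetic-geometric mean inequality for the numbers $v_i^{-2p}$.

For the second, note that $\log\sum_i\exp(-2p\log v_i)$ is a convex increasing function of convex functions. So $\Psi(v)-2\|v\|^2$ is convex, and

$$0=\Psi(e)\ge\Psi(v)+2g^T(e-v)+2\|e-v\|^2\ge\Psi(v)-\tfrac12\|g\|^2. \qquad\square$$

It follows that $\Psi_\mu\ge0$, with equality exactly at the $\mu$-center. So $\Phi$ has the usual central path, and $\Psi_\mu$ is the excess of the barrier function over its minimum. The lemma also shows that $\Phi$ tends to infinity at the boundary, and that $\Psi_\mu$ has compact level sets on $\mathcal A$.

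## 5. Self-concordance

### 5.1. Computation of the Directional Derivatives

Fix $X,S\succ0$ and $\mu>0$, and put $V=\operatorname{diag}(v)$. With a suitable ordering of $v$, there is an invertible block-diagonal $G$ such that

$$G^{-1}XG^{-T}=G^TSG=\sqrt\mu\,V .$$

To obtain it, factor $X=PP^T$ and diagonalize $P^TSP=\mu OV^2O^T$ block by block, with $O$ orthogonal. Then take $G=PO(\sqrt\mu V)^{-1/2}$.

For a direction $h=(\Delta X,\Delta S)\in\mathbb S\times\mathbb S$, define

$$D_X=\frac{G^{-1}\Delta XG^{-T}}{\sqrt\mu},\qquad D_S=\frac{G^T\Delta SG}{\sqrt\mu},$$

$$A=V^{-1/2}D_XV^{-1/2},\qquad C=V^{-1/2}D_SV^{-1/2}.$$

We use two quadratic forms in $h$:

$$\|h\|_0^2=\|A\|^2+\|C\|^2,\qquad Q=\sum_i(1+w_i)(A^2+C^2)_{ii}.$$

The first is the Hessian form of the logarithmic barrier $-\log\det X-\log\det S$.

Let $R=\operatorname{diag}(r)$ be the positive multiple of $V^{-1}$ with $r_i^{2p}=w_i/n$. Up to an additive constant,

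$$\Phi(X+t\Delta X,S+t\Delta S)=-\log\det(I+tA)-\log\det(I+tC)+\frac np\log T(t), \tag{9}$$

where

$$T(t)=\operatorname{tr}\left[R(I+tA)^{-1}R(I+tC)^{-1}\right]^p=1+a_1t+a_2t^2+a_3t^3+\cdots .$$

The first three derivatives of $\log T$ at zero are

$$a_1,\qquad 2a_2-a_1^2,\qquad 6a_3-a_1(6a_2-2a_1^2). \tag{10}$$

The product defining $T$ has $2p$ inverse factors, arranged cyclically and separated by single factors $R$. Expanding one of them gives

$$a_1=-p\sum_ir_i^{2p}(A+C)_{ii}. \tag{11}$$

For $h\in\mathcal L$ we therefore obtain

$$\nabla\Psi_\mu[h]=\sum_ig_i\,(D_X+D_S)_{ii}. \tag{12}$$

Below we put $N^2=\sum_ir_i^{2p}(A^2+C^2)_{ii}$, so that $Q=\|h\|_0^2+nN^2$.

### 5.2. Bounds for the Second Derivative

**Lemma 5.1.** *One has $Q\le\nabla^2\Phi[h,h]\le(2p+1)Q$.*

**Proof.** Let $E_{ij}$ and $O_{ij}$ be the sums of $r_i^kr_j^{2p-k}$ over the even and the odd $k\in\{0,\dots,2p\}$, respectively.

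A term of $a_2$ arises from the quadratic term of one inverse factor, or from the linear terms of two factors. The first kind accounts for $k=0$ and $k=2p$. Two factors at cyclic distance $k$ involve the same matrix if $k$ is even, and different matrices if $k$ is odd. Collecting terms gives

$$\begin{aligned}2a_2&=p\sum_{i,j}\left[E_{ij}(A_{ij}^2+C_{ij}^2)+2O_{ij}A_{ij}C_{ij}\right]\\&=p\sum_{i,j}\left[(E_{ij}-O_{ij})(A_{ij}^2+C_{ij}^2)+O_{ij}(A_{ij}+C_{ij})^2\right].\end{aligned} \tag{13}$$

We have

$$E_{ij}-O_{ij}=\frac{r_i^{2p+1}+r_j^{2p+1}}{r_i+r_j}\ge\frac{r_i^{2p}+r_j^{2p}}2,$$

and the weighted arithmetic-geometric mean inequality gives

$$E_{ij}+O_{ij}\le(2p+1)\frac{r_i^{2p}+r_j^{2p}}2 .$$

Moreover, $O_{ii}=p\,r_i^{2p}$ and $\sum_ir_i^{2p}=1$. So (11) and the Cauchy-Schwarz inequality yield

$$p\sum_{i,j}O_{ij}(A_{ij}+C_{ij})^2\ge p^2\sum_ir_i^{2p}(A+C)_{ii}^2\ge a_1^2 .$$

Together these estimates give

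$$pN^2\le2a_2-a_1^2\le2a_2\le p(2p+1)N^2. \tag{14}$$

The lemma now follows from (9) and (10). $\square$

### 5.3. Upper Bound for $\kappa$

**Theorem 5.2.** *The function $\Phi$ is a $(20p^2,4n)$-self-concordant barrier for the cone of positive semidefinite pairs in $\mathbb S\times\mathbb S$.*

**Proof.** The coefficient $a_3$ is a sum of $\binom{2p+2}3\le4p^3$ terms of the form

$$-\operatorname{tr}(R^{k_1}M_1R^{k_2}M_2R^{k_3}M_3),$$

where $M_1,M_2,M_3\in\{A,C\}$ and the $k_l\ge0$ have sum $2p$. We write out the trace and use

$$r_i^{k_1}r_j^{k_2}r_l^{k_3}\le\frac{k_1r_i^{2p}+k_2r_j^{2p}+k_3r_l^{2p}}{2p}.$$

This bounds the absolute value of the term by a convex combination of three sums. The first is

$$\sum_ir_i^{2p}\sum_{j,l}|(M_1)_{ij}|\,|(M_2)_{jl}|\,|(M_3)_{li}|\le\|M_2\|\sum_ir_i^{2p}\sqrt{(M_1^2)_{ii}(M_3^2)_{ii}}\le\|h\|_0N^2 .$$

The other two have the same bound, by cyclic symmetry. Thus

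$$|a_3|\le4p^3\|h\|_0N^2. \tag{15}$$

By (11), $|a_1|\le\sqrt2\,p\|h\|_0$. By (14), $0\le6a_2-2a_1^2\le9p^2N^2$. Hence the third expression in (10) is at most $37p^3\|h\|_0N^2$ in absolute value.

The logarithmic terms in (9) contribute at most $2\|h\|_0^3$. Therefore

$$|\nabla^3\Phi[h,h,h]|\le40p^2\|h\|_0Q\le40p^2(\nabla^2\Phi[h,h])^{3/2},$$

where we used Lemma 5.1.

Finally, $\Phi(tX,tS)=\Phi(X,S)-4n\log t$. With $u=(X,S)$, differentiation gives $\nabla\Phi[h]=-\nabla^2\Phi[u,h]$ and $\nabla^2\Phi[u,u]=4n$. The Cauchy-Schwarz inequality then yields $\nu=4n$. $\square$

Since the objective of (SP) is affine, $\Psi_\mu$ is $\kappa$-self-concordant on $\mathcal A$ with $\kappa=20p^2$.

## 6. Complexity of the Large-update Method

### 6.1. Lower Bound for the Newton Decrement

Let $\lambda$ be the Newton decrement of $\Psi_\mu$ on $\mathcal A$, and put

$$\sigma=v_{\min}\|g\|.$$

By (5), $\|D_X+D_S\|^2=\|D_X\|^2+\|D_S\|^2$ for $h\in\mathcal L$. So $h\mapsto D_X+D_S$ is a bijection from $\mathcal L$ onto $\mathbb S$.

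Let $h^*\in\mathcal L$ satisfy $D_X+D_S=\operatorname{diag}(g)$. By (12) and the definitions of $A$ and $C$,

$$\nabla\Psi_\mu[h^*]=\|g\|^2,\qquad\|h^*\|_0\le\frac{\|g\|}{v_{\min}}. \tag{16}$$

For every $h\in\mathcal L$, Lemma 5.1 gives

$$\nabla^2\Psi_\mu[h,h]\le(2p+1)(1+w_{\max})\|h\|_0^2. \tag{17}$$

Substituting $h^*$ in (3), we obtain

$$\lambda^2\ge\frac{\sigma^2}{(2p+1)(1+w_{\max})}. \tag{18}$$

Two things could make this bound small: a very small product, or a very large weight. The next lemma shows that either of them forces the gradient to be large.

**Lemma 6.1.** *If $\Psi(v)\ge1$, then*

$$\sigma\ge\tfrac12\sqrt{\min\{\Psi(v),n\}}\qquad\text{and}\qquad1+w_{\max}\le9\sigma .$$

**Proof.** If $v_{\min}^2\ge1/8$, Lemma 4.1 gives $\sigma^2\ge\Psi(v)/4$.

Suppose that $v_{\min}^2<1/8$, and let $J=\{i:v_i^2<2v_{\min}^2\}$. For $i\notin J$ we have $w_i\le n2^{-p}\le1/2$. Hence $\sum_{i\in J}w_i\ge n/2$.

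For $i\in J$ we have $v_i^2<1/4$, and so

$$v_i^2g_i^2=(1+w_i-2v_i^2)^2\ge(\tfrac12+w_i)^2\ge2w_i .$$

It follows that

$$\sigma^2\ge\tfrac12\sum_{i\in J}v_i^2g_i^2\ge\frac n2 .$$

This proves the first inequality. In particular, $\sigma\ge1/2$.

For the second, evaluate (8) at an index where $v$ is smallest. This gives

$$1+w_{\max}\le2v_{\min}^2+\sigma .$$

If $v_{\min}^2\le2$, then $2v_{\min}^2\le8\sigma$, and we are done. Otherwise choose $j$ with $w_j\le1$. Then $g_j\ge2v_j-2/v_j\ge v_j\ge v_{\min}$. Thus $\sigma\ge v_{\min}^2$, and $1+w_{\max}\le3\sigma$. $\square$

**Theorem 6.2.** *At every strictly feasible point with $\Psi_\mu\ge1$,*

$$\lambda\ge\frac{\min\{\Psi_\mu,n\}^{1/4}}{7\sqrt p}. \tag{19}$$

**Proof.** By (18), Lemma 6.1 and $2p+1\le5p/2$,

$$\lambda^2\ge\frac{\sigma}{9(2p+1)}\ge\frac{\sqrt{\min\{\Psi_\mu,n\}}}{45p}. \qquad\square$$

### 6.2. The Iteration Bound

**Algorithm 6.1: Large-update Barrier Method**

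> **Input:**
> accuracy $\varepsilon>0$;
> update parameter $\theta\in(0,1)$;
> $\mu_0>0$ and a strictly feasible $(X,S)$ with $\Psi_{\mu_0}(X,S)\le1$.
>
> **begin**
> $\quad\mu:=\mu_0$;
> $\quad$**while** $2n\mu>\varepsilon$ **do**
> $\qquad\mu:=(1-\theta)\mu$;
> $\qquad$**while** $\Psi_\mu(X,S)>1$ **do**
> $\qquad\quad$take a Newton step for $\Psi_\mu$ on $\mathcal A$, with an admissible step length;
> $\qquad$**endwhile**
> $\quad$**endwhile**
> **end**

**Theorem 6.3.** *Let (SP) be strictly feasible, and let the step rule be admissible with constant $c$.*

*(a) From any strictly feasible point with $\Psi_\mu=\Psi_0$, Newton's method reaches $\Psi_\mu\le1$ in at most*

$$\frac{280\,p^{5/2}}c\left(\frac43\Psi_0^{3/4}+\frac{\Psi_0}{n^{1/4}}\right)$$

*steps.*

*(b) For $0<\varepsilon<2n\mu_0$, Algorithm 6.1 returns a strictly feasible pair with $\langle X,S\rangle\le\varepsilon$. The total number of Newton steps is at most*

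$$\frac{2240\,p^{5/2}\,n^{3/4}}{c\,(1-\theta)}\left\lceil\frac1\theta\log\frac{2n\mu_0}\varepsilon\right\rceil .$$

**Proof.** (a) While $\Psi_\mu>1$, inequality (19) gives $\kappa\lambda\ge1$. By (4), a step then decreases $\Psi_\mu$ by at least

$$\frac{c\lambda}{2\kappa}\ge\delta\min\{\Psi_\mu,n\}^{1/4},\qquad\delta=\frac c{280p^{5/2}}.$$

Define

$$\Gamma(y)=\int_0^y\min\{t,n\}^{-1/4}\,dt .$$

The integrand is nonincreasing, so each step decreases $\Gamma(\Psi_\mu)$ by at least $\delta$. Since $0\le\Gamma(y)\le\frac43y^{3/4}+yn^{-1/4}$, part (a) follows.

(b) Suppose that $\Psi_\mu\le1$, and put $z=\|v\|^2/n$. Lemma 4.1 and Jensen's inequality give $2n(z-1-\log z)\le1$. As $n\ge2$, this implies $z\le2$. Thus $\langle X,S\rangle\le2n\mu$, which justifies the stopping criterion.

After the update $\mu^+=(1-\theta)\mu$, we have

$$\Psi_{\mu^+}\le\Psi_\mu+\frac{2\theta}{1-\theta}\|v\|^2\le1+\frac{4n\theta}{1-\theta}\le\frac{4n}{1-\theta}.$$

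For such a value of $\Psi_0$, the expression in parentheses in (a) is at most $8n^{3/4}/(1-\theta)$. The number of updates is at most $\lceil\theta^{-1}\log(2n\mu_0/\varepsilon)\rceil$. $\square$

For LO, the Hessian of $\Phi$ consists of $n$ blocks of order 2 and a term of rank one. A Newton step for (6) therefore costs $O(n^3)$ operations, as it does for the logarithmic barrier.

### 6.3. Kernel Functions and Monotone Problems

The barrier (7) is not separable. If its weights are allowed to depend on $\mu$, a separable one will do. Consider

$$\psi(t)=\frac{t^2-1}2-\frac{\log t}2+\frac{t^{-2p}-1}{4p}. \tag{21}$$

The first three derivatives of its barrier term have signs $-,+,-$. So $\psi$ is a $b$-kernel function in the sense of [3].

**Corollary 6.4.** *Theorems 6.2 and 6.3 remain true with $\Psi_\mu=4\sum_i\psi(v_i)$.*

**Proof.** Put $w_i=v_i^{-2p}$ and define $g$ by (8). Then again $\nabla\Psi(v)=2g$. Lemma 4.1 holds because $(v_i^{-2p}-1)/p\ge-2\log v_i$ and $\Psi(v)-2\|v\|^2$ is convex.

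In Section 5, take $R=V^{-1}$ and replace the last term of (9) by $T(t)/p$. Now $Q=\|h\|_0^2+N^2$, and (12) is unchanged. By (13), $N^2\le2a_2/p\le(2p+1)N^2$. By (15), $6|a_3|/p\le24p^2\|h\|_0N^2$. So Lemma 5.1 and the value $\kappa=20p^2$ remain valid.

In the proof of Lemma 6.1, the case $v_{\min}^2<1/8$ now gives $\sigma\ge w_{\max}\ge8^p\ge n$ directly. If $v_{\min}^2>2$, then all $w_j$ are at most 1. The rest of that proof is unchanged.

Finally, the barrier term decreases when $\mu$ is reduced, so the bound on $\Psi_{\mu^+}$ also holds. $\square$

**Corollary 6.5.** *Theorems 6.2 and 6.3 remain true if the equality $\langle\Delta X,\Delta S\rangle=0$ in (5) is replaced by $\langle\Delta X,\Delta S\rangle\ge0$. This covers strictly feasible monotone linear complementarity problems, and hence convex quadratic optimization.*

**Proof.** The objective is now convex quadratic, which preserves self-concordance. Level sets remain compact, since the identity at the end of Section 3 holds with $\le$.

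We have $\|D_X\|^2+\|D_S\|^2\le\|D_X+D_S\|^2$ on $\mathcal L$. So $h^*$ exists and satisfies (16). The Hessian in the direction $h^*$ gains the term $4\langle D_X,D_S\rangle\le\|g\|^2$. With $m=\min\{\Psi_\mu,n\}\ge1$, Lemmas 4.1 and 6.1 give

$$\frac1{\lambda^2}\le\frac{(2p+1)(1+w_{\max})}{\sigma^2}+\frac1{\|g\|^2}\le\frac{46p}{\sqrt m}.$$

This implies (19), and the proof of Theorem 6.3 applies. $\square$

## 7. The Exponent

### 7.1. No Invariant Barrier Has a Better Decrement Bound

It is natural to hope that another barrier gives the exponent $1/2$ in (19), and hence about $\sqrt n$ steps per update. We show that this fails already for LO, for all barriers that respect the symmetries of the problem.

A function of $(x,s)>0$ that is invariant under the scalings $(x,s)\mapsto(dx,s/d)$, $d>0$, has the form $B(x,s)=b(\sqrt{xs})$. We call $B$ an *invariant barrier* if:

- it is convex and twice differentiable, and tends to infinity at the boundary;
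- $b$ is symmetric in its arguments;
- $b(tv)=b(v)-2n\log t$ for all $t>0$.

The constant $2n$ is only a normalization. The logarithmic barrier and $\Phi/2$ are examples.

**Theorem 7.1.** *Let $B$ be an invariant barrier and $n\ge64$. There are a problem (6) and a strictly feasible point at which $f=x^Ts+B(x,s)$ satisfies*

$$\frac n{11}\le f-\min f\le\frac{5n}2,\qquad\lambda^2\le5\sqrt n .$$

*For the logarithmic barrier, the last bound can be replaced by $\lambda^2\le3$.*

**Proof.** Restricting $B$ to $x=s$ shows that $b$ is convex. Symmetry and homogeneity give $\nabla b(te)=-(2/t)e$. Hence $\varphi(v)=\|v\|^2+b(v)$ is minimal at $e$. For every strictly feasible problem (6), $\min f=\varphi(e)$.

*Choice of the point.* Put $a=\sqrt n$, and let $v$ minimize

$$\tfrac12\|v\|^2+av_1^2+b(v).$$

The minimum is attained because $b$ is a barrier and is bounded below by an affine function. The optimality condition and homogeneity give

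$$-\nabla b(v)=v+2av_1e_1,\qquad\|v\|^2+2av_1^2=2n. \tag{22}$$

Exchanging two coordinates shows that $v_1=v_{\min}$. So $v_1^2\le2$.

Let $\gamma=\nabla\varphi(v)=v-2av_1e_1$. Then

$$\|\gamma\|^2\le\|v\|^2+4a^2v_1^2\le10n .$$

Strong convexity of $\varphi$ gives $\varphi(v)-\varphi(e)\le\|\gamma\|^2/4\le5n/2$.

For the lower bound, put $t=\|v\|/\sqrt n$. By (22), $t^2\ge2-4/\sqrt n\ge3/2$. Since $e^Tv\le nt$, convexity gives $b(v)\ge b(te)$. Therefore

$$\varphi(v)-\varphi(e)\ge n(t^2-1-\log t^2)\ge\frac n{11}.$$

*Choice of the problem.* Let $U$ be the rotation in the plane of $\gamma$ and $e_1$ such that $U\gamma=\|\gamma\|e_1$. Since $\gamma_2>0$, its angle is not $\pi$, and $I+U$ is invertible. Put

$$M=(I-U)(I+U)^{-1},\qquad q=v-Mv .$$

Then $M$ is skew-symmetric, and $x=s=v$ is strictly feasible. The feasible directions are $\Delta x=\eta+\zeta$, $\Delta s=\eta-\zeta$, where $\eta$ is arbitrary and $\zeta=U\eta$.

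Along such a direction, $\sqrt{x_is_i}$ has first derivative $\eta_i$ and second derivative $-\zeta_i^2/v_i$. Using (22) and the linearity of $x^Ts$ on the feasible set, we find

$$\nabla f[h]=\gamma^T\eta=\|\gamma\|\zeta_1,$$

$$\nabla^2f[h,h]=\eta^T\nabla^2b(v)\eta+\|\zeta\|^2+2a\zeta_1^2\ge(1+2a)\zeta_1^2 .$$

Hence $\lambda^2\le\|\gamma\|^2/(1+2a)\le5\sqrt n$.

For the logarithmic barrier, take $a=n$ instead. Now (22) gives $v_1^2=2/(1+2n)$. Thus $t^2\ge2-2/n$ and $\|\gamma\|^2\le6n$. The same argument yields the stated bounds on $f-\min f$, and $\lambda^2\le3$. $\square$

So (19) is optimal among invariant barriers up to a logarithmic factor, and no inequality of this kind holds for the logarithmic barrier. The theorem concerns single points. It does not show that a Newton trajectory spends most of its steps at such points.

### 7.2. Using the Hessian of the Logarithmic Barrier

The loss of $n^{1/4}$ in our bound comes from the factor $1+w_{\max}$ in (18). It disappears if we keep the gradient of $\Psi_\mu$ but use the Hessian of the logarithmic barrier. The resulting direction is no longer the Newton direction.

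**Theorem 7.2.** *Assume (5), and let $\Psi_\mu$ be as in Section 4. In Algorithm 6.1, replace the Newton direction by the minimizer of*

$$\nabla\Psi_\mu[h]+\tfrac12\|h\|_0^2,\qquad h\in\mathcal L,$$

*and use an exact line search. Then each update is followed by $O(\sqrt n\log n/(1-\theta))$ steps.*

**Proof.** Normalize the direction so that $\|h\|_0=1$, and write $\nabla\Psi_\mu[h]=-\lambda_0$. By (16), $\lambda_0\ge\sigma$.

For $0\le t\le1/(4p)$, the matrix $X+t\Delta X$ lies between $(1-t)X$ and $(1+t)X$, and likewise for $S$. So the ordered eigenvalues of $XS$ change by factors in $[(1-t)^2,(1+t)^2]$. Consequently, $(1+w_{\max})\|h\|_0^2$ grows by at most the factor

$$\left(\frac{1+t}{1-t}\right)^{2p}\frac1{(1-t)^2}\le4 .$$

By (17) and Lemma 6.1, the second derivative of $\Psi_\mu$ on this segment is at most $90p\lambda_0$. The step $t=1/(90p)$ therefore decreases $\Psi_\mu$ by at least

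$$\frac{\lambda_0}{180p}\ge\frac{\sqrt{\min\{\Psi_\mu,n\}}}{360p}.$$

As in Theorem 6.3, the number of steps is at most $360p\,(2\sqrt{\Psi_0}+\Psi_0/\sqrt n)$, where $\Psi_0\le4n/(1-\theta)$. $\square$

This matches the large-update bound of [2, 17], and no primal-dual scaling is needed to compute the direction.

## 8. Conclusions

We end with three remarks.

First, the linear bound (1) is not inherent in the large-update barrier method. It can be lowered by changing only the barrier, while keeping self-concordance, logarithmic homogeneity and the central path.

Second, the gain is not visible in the complexity number $\kappa\sqrt\nu$. Our bound on this number is larger than the value for the logarithmic barrier by a factor $O(\log^2n)$. The improvement comes from the growth of the Newton decrement far from the central path.

Third, the constants have not been optimized, and the improvement is asymptotic. We do not know whether Algorithm 6.1 can actually take about $n^{3/4}$ steps per update. By Theorem 7.1, a better exponent cannot follow from a stronger pointwise bound on the decrement of an invariant barrier. It remains open whether an argument along the trajectory can give one.

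## References

[1] Ai, W. and Zhang, S. (2005), An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM Journal on Optimization*, 16, 400–417.

[2] Bai, Y.Q., El Ghami, M. and Roos, C. (2004), A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM Journal on Optimization*, 15, 101–128.

[3] Bai, Y.Q., Lesaja, G., Mansouri, H., Roos, C. and Zangiabadi, M. (2012), Local self-concordance of barrier functions based on kernel-functions, *Iranian Journal of Operations Research*, 3(2), 1–23.

[4] Boyd, S. and Vandenberghe, L. (2004), *Convex Optimization*, Cambridge University Press.

[5] Cohen, M.B., Lee, Y.T. and Song, Z. (2021), Solving linear programs in the current matrix multiplication time, *Journal of the ACM*, 68(1), Article 3.

[6] den Hertog, D., Roos, C. and Vial, J.-P. (1992), A complexity reduction for the long-step path-following algorithm for linear programming, *SIAM Journal on Optimization*, 2, 71–87.

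[7] Dvurechensky, P. and Nesterov, Y. (2024), Improved global performance guarantees of second-order methods in convex minimization, arXiv:2408.11022.

[8] Fiacco, A.V. and McCormick, G.P. (1968), *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley.

[9] Gonzaga, C.C. (1991), Large step path-following methods for linear programming, Part I: Barrier function method, *SIAM Journal on Optimization*, 1, 268–279.

[10] Hiai, F. (2016), Concavity of certain matrix trace and norm functions. II, *Linear Algebra and its Applications*, 496, 193–220.

[11] Jiang, S., Kyng, R. and Zöcklein, G. (2026), Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.

[12] Lee, Y.T. and Sidford, A. (2019), Solving linear programs with $\sqrt{\text{rank}}$ linear system solves, arXiv:1910.08033.

[14] Nesterov, Y. (2004), *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer.

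[15] Nesterov, Y. (2008), Parabolic target space and primal-dual interior-point methods, *Discrete Applied Mathematics*, 156, 2079–2100.

[16] Nesterov, Y. and Nemirovskii, A. (1994), *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM.

[17] Peng, J., Roos, C. and Terlaky, T. (2002), Self-regular functions and new search directions for linear and semidefinite optimization, *Mathematical Programming*, 93, 129–171.

[18] Powell, M.J.D. (1993), On the number of iterations of Karmarkar's algorithm for linear programming, *Mathematical Programming*, 62, 153–197.

[19] Ye, Y. (1991), An $O(n^3L)$ potential reduction algorithm for linear programming, *Mathematical Programming*, 50, 239–258.
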